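# A Sharp Inertia Threshold for a Double Inertial Pre-Conditioning CQ Algorithm with Self-Updated Stepsizes in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Ma proved weak convergence of a double inertial pre-conditioning CQ algorithm for the split feasibility problem, for monotone parameters in a restricted region. We determine how much inertia this algorithm tolerates. Take constant inertial factors $u\ge0$ and $q\in[0,1]$, a relaxation factor $\alpha\in(0,1]$ with $h=(1-\alpha)q+\alpha u<1$, and a factor $t\in(0,4)$ in the Polyak-type stepsize. Suppose that
$$t\alpha\,[1+h-2u(1-h)]\le4(1-h)^2$$
and that the constant $\delta$ in the other stepsize rule is below an explicit positive bound. Then the iterates converge weakly on every consistent problem. If the inequality fails, then for every $\delta$ and every infinite-dimensional Hilbert space there are a consistent problem and starting points for which the iterates are unbounded. Under strict inequality the parameters need only converge, and this case contains the theorem of Zhang and Ma. For $\alpha=1$, the same threshold is exact, with no auxiliary constant, for the inertial form of the self-adaptive CQ algorithm of López et al.

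**Keywords:** split feasibility problem; CQ algorithm; double inertia; Polyak stepsize; weak convergence; sharp threshold

**MSC:** 47J25; 65K10; 90C25

## 1. Introduction

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex sets, and $A:H_1\to H_2$ is bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of
$$\Omega=\{z\in C: Az\in Q\}.$$
We call the problem consistent if $\Omega\ne\emptyset$, and we put $U(x)=\frac12\|(I-P_Q)Ax\|^2$.

Byrne's CQ algorithm [2] is the iteration $j_{n+1}=P_C(j_n-\Gamma\nabla U(j_n))$ with $0<\Gamma<2/\|A\|^2$. To dispense with $\|A\|$, López et al. [3] used the stepsize $tU(j_n)/\|\nabla U(j_n)\|^2$ with $0<t<4$, which is of the type introduced by Polyak [4]. Altıparmak et al. [5] combined this stepsize with a linesearch and a preconditioner $B=E^{-1}$.

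Schemes with two inertial points have been studied for fixed point problems [6] and monotone inclusions [7]. Zhang and Ma [8] brought this device into the method of [5] and obtained
$$
\begin{cases}
v_n=j_n+u_n(j_n-j_{n-1}),\qquad s_n=j_n+q_n(j_n-j_{n-1}),\\
y_n=P_C^B\big(v_n-\Gamma_nE\nabla U(v_n)\big),\\
j_{n+1}=(1-\alpha_n)s_n+\alpha_n\big(y_n-\gamma(y_n)E\nabla U(y_n)\big),
\end{cases}
\qquad \gamma(x)=\frac{tU(x)}{\|E\nabla U(x)\|_B^2}. \tag{1}
$$
Here $P_C^B$ is the projection in the norm induced by $B$. The stepsize $\Gamma_n$ is updated without linesearch by rule (7) below, which contains a constant $\delta$. Their main theorem gives weak convergence when $0<t<2$, $0<\delta<\kappa_{\min}(B)/2$ and, for some $d>1$,
$$
\begin{gathered}
0\le u_n\le1,\qquad 0\le q_n\le q_{n+1}\le\bar q<\frac{3+2d-\sqrt{8d+17}}{2d},\\
0<\alpha_n\le\alpha_{n+1}\le\frac1{1+d},\qquad h_n=(1-\alpha_n)q_n+\alpha_nu_n\ \text{ is nondecreasing}.
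\end{gathered}\tag{2}
$$
A simpler relative of (1) is the inertial form of the method of [3]:
$$v_n=j_n+u(j_n-j_{n-1}),\qquad j_{n+1}=P_C^B\big(v_n-\gamma(v_n)E\nabla U(v_n)\big).\tag{3}$$

The best general bounds we know for such iterations descend from the bound $u<1/3$ of Alvarez and Attouch [9]; see Attouch and Cabot [10], Lorenz and Pock [11], and Maulén, Fierro and Peypouquet [12]. They treat one step as a single $a$-averaged map and require $a(1-u+2u^2)<(1-u)^2$. For (3), the composition rule of [13] gives $a=4/(8-t)$, so the condition reads
$$\frac{1-u+2u^2}{(1-u)^2}<2-\frac t4.\tag{4}$$
This forces $u<1/3$, however small $t$ is. Larger factors are usually handled by reducing them on line according to the size of $j_n-j_{n-1}$, as in [14]. In contrast, with a fixed stepsize $\Gamma\le1/\|A\|^2$ every constant $u\in[0,1)$ is admissible [15]. It is thus unclear whether (2) and (4) reflect the algorithms or only their proofs.

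**Question:** For which inertial factors do (1) and (3) converge on every consistent SFP?

Let $u\ge0$, $0\le q\le1$, $0<\alpha\le1$, $h=(1-\alpha)q+\alpha u<1$ and $0<t<4$. The answer depends on the number
$$\rho=\frac{\alpha\,[1+h-2u(1-h)]}{(1-h)^2}.\tag{5}$$
We prove the following.

- With constant parameters, (1) converges weakly on every consistent SFP if $t\rho\le4$ and $\delta$ is below an explicit positive bound. If $t\rho<4$, it suffices that $(u_n,q_n,\alpha_n)\to(u,q,\alpha)$ (Theorem 1). The theorem of [8] lies in the part $\rho<1$, $t<2$, where our bound on $\delta$ equals theirs.
- For $0<u<1$, iteration (3) converges weakly on every consistent SFP when the left side of (4) is at most $4/t$ (Theorem 2). This is strictly weaker than (4), and it admits any $u<1$ for small $t$.
- For constant parameters, neither threshold can be improved. If $t\rho>4$, then every infinite-dimensional space carries a consistent SFP on which the iterates from suitable starting points are unbounded (Theorem 3).

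The convergence proof uses the auxiliary sequence of [10,15]. It also compares two consecutive projections onto $C$, in the spirit of the off-by-one inequality of Lessard, Recht and Packard [16]. The divergent iterates follow a slowly turning curve. Such curves were used by Hundal [17], and for inertial methods in [18], to rule out strong convergence. Here the Polyak-type stepsize makes even boundedness fail.

Section 2 collects standard facts. Section 3 proves convergence. Section 4 constructs the divergent example and compares the parameter ranges.

## 2. Preliminaries

Let $B:H_1\to H_1$ be bounded and self-adjoint with $\kappa_{\min}(B):=\inf_{\|x\|=1}\langle Bx,x\rangle>0$. Put $E=B^{-1}$, $\langle x,y\rangle_B=\langle Bx,y\rangle$ and $\|x\|_B^2=\langle x,x\rangle_B$. The gradient of $U$ for this inner product is $E\nabla U$. The operator $P_Q$ is always the metric projection of $H_2$. See [19] for the basic properties of projections and for Lemmas 1 and 3.

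**Lemma 1.** *For $w\in H_1$ and $x\in C$, we have $\langle w-P_C^Bw,\,P_C^Bw-x\rangle_B\ge0$.*

**Lemma 2.** *The function $U$ is convex and weakly lower semicontinuous, and $\nabla U=A^*(I-P_Q)A$ is $\|A\|^2$-Lipschitz. For $x\in H_1$ and $z\in\Omega$,*
$$\langle\nabla U(x),x-z\rangle\ge2U(x).$$
*Set $\gamma(x)=0$ when $\nabla U(x)=0$. Then $b=\gamma(x)E\nabla U(x)$ satisfies $2\langle b,x-z\rangle_B\ge\frac4t\|b\|_B^2$.*

**Proof.** The first sentence is standard. Since $Az\in Q$,
$$\langle\nabla U(x),x-z\rangle=2U(x)+\langle Ax-P_QAx,\,P_QAx-Az\rangle\ge2U(x).$$
The last claim follows because $\|b\|_B^2=t\gamma(x)U(x)$. $\square$

**Lemma 3** (Opial). *Let $\Omega\neq\emptyset$. If $\|j_n-z\|_B$ converges for every $z\in\Omega$ and all weak sequential cluster points of $\{j_n\}$ lie in $\Omega$, then $\{j_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 4.** *If $\{j_n\}$ is bounded and $j_{n+1}-2j_n+j_{n-1}\to0$, then $j_n-j_{n-1}\to0$.*

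**Proof.** For fixed $k\ge1$ we have $j_{n+k}-j_n-k(j_n-j_{n-1})\to0$. Hence $\limsup_n\|j_n-j_{n-1}\|\le2\sup_n\|j_n\|/k$. Let $k\to\infty$. $\square$

## 3. Weak Convergence

We work under the following assumptions.

**(P₁)** $\Omega\ne\emptyset$.

**(P₂)** $B$ is bounded and self-adjoint, and $\kappa_{\min}(B)>0$.

**(P₃)** $u_n\to u\ge0$, $q_n\to q\in[0,1]$, $\alpha_n\to\alpha\in(0,1]$, and $h=(1-\alpha)q+\alpha u<1$.

**(P₄)** $0<t<4$, $\phi_n\ge1$ and $\sum_n(\phi_n-1)<\infty$.

With $\rho$ as in (5), put
$$\lambda=\frac\alpha{1-h},\quad\tau=\frac h{1-h},\quad\nu=u(1-h),\quad\mu=\lambda(\tau-u),$$
$$K=\rho-1,\qquad S=(1+h)\mu,\qquad T=\frac4t.$$
Direct substitution gives
$$\mu=\frac{\lambda(h-\nu)}{1-h},\quad\rho=\lambda+2\mu=\frac{\lambda(1+h-2\nu)}{1-h},\quad\lambda\nu=\alpha u\le h,\quad S=hK+(1-\alpha)q.\tag{6}$$
If $h=0$, then $u=0$ and $\rho=\alpha\le1$. So $\rho>1$ implies $S\ge hK>0$, and therefore $\mu>0$ and $0\le\nu<h$.

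For $t\rho\le4$ we define a number $\delta_*$ as follows. If $\rho\le1$, let $\delta_*=1/2$. If $1<\rho<T$, let $\delta_*=\max_{0\le\theta\le K}\Delta(\theta)$, where
$$\Delta(\theta)=\frac{\lambda}{2(\lambda+\theta)}\left[\rho-2(K-\theta)-\frac{(K-\theta)^2}{T-\rho}-\frac{\theta^2(1-\nu)^2}{S}\right].$$
If $\rho=T$, let $\delta_*=\Delta(K)$, with the term containing $T-\rho$ omitted.

**Proposition 1.** *Assume (P₃), $0<t<4$ and $t\rho\le4$. Then $\delta_*>0$. If $\alpha=1$, then $\delta_*\ge u^2/2$.*

**Proof.** We may assume $\rho>1$, and it is enough to bound $\Delta(K)$ from below. Put $x=h-\nu\in(0,h]$ and $k=(1-h)K/\lambda$. From $K\le S/h$ we get $k\le(1+h)x/h$. From $q\le1$ we get $1/\lambda\ge1-u$, and so
$$k=1+h-2\nu-\frac{1-h}\lambda\le h+x.$$
If $x\le h^2$, the first bound gives $k^2\le(1+h)^2x$. If $x>h^2$, the second gives
$$k^2\le(h+x)^2=(1+h)^2x-(1-x)(x-h^2)<(1+h)^2x.$$
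Thus $K^2/S\le\lambda(1+h)/(1-h)$. The inequality is strict when $u=0$, since then $x=h$. Consequently,
$$\rho-\frac{K^2(1-\nu)^2}{S}\ge\frac\lambda{1-h}\big[1+h-2\nu-(1+h)(1-\nu)^2\big]=\lambda u\big[2h-(1+h)\nu\big].$$
The right side is positive for $u>0$, and the inequality is strict for $u=0$. Hence $\Delta(K)>0$.

If $\alpha=1$, the right side equals $\lambda u^2(1+u^2)$, and $\lambda+K=\lambda^2(1+u^2)$. This gives $\Delta(K)\ge u^2/2$. $\square$

We now state the method in full.

---

**Algorithm 1** (Zhang and Ma [8]).

**Step 0.** Choose $j_0,j_1\in H_1$, $\Gamma_1>0$ and $\delta>0$.

**Step 1.** For $n\ge1$, compute $v_n,s_n,y_n,j_{n+1}$ from (1). With $M_n=\langle\nabla U(y_n)-\nabla U(v_n),y_n-v_n\rangle$, set
$$\Gamma_{n+1}=\begin{cases}\min\{\delta\|y_n-v_n\|^2/M_n,\ \phi_n\Gamma_n\},&M_n>0,\\ \phi_n\Gamma_n,&\text{otherwise}.\end{cases}\tag{7}$$

---

**Remark 1.** In [8], $E\nabla U$ is written $\nabla U_{\tilde E}$, and an operator $\tilde E$ with $A^*\tilde E=EA^*$ is assumed to exist. We do not need this operator. We take $P_Q$ to be the metric projection, which is how the proof in [8] uses it. We also omit the stopping test $y_n=v_n$. When that test is met, (8) below shows that $y_n\in\Omega$.

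The first assertion of the next lemma is Lemma 6 of [8].

**Lemma 5.** *Under (P₂) and (P₄), $\Gamma_n\to\Gamma$ for some $\Gamma>0$. Moreover, $\Gamma_nM_n\le\delta_n\|y_n-v_n\|_B^2$ for a sequence $\delta_n\to\bar\delta:=\delta/\kappa_{\min}(B)$.*

**Proof.** The sequence $\Gamma_n/(\phi_1\cdots\phi_{n-1})$ is nonincreasing and $\prod_n\phi_n<\infty$, so $\Gamma_n$ converges. Since $M_n\le\|A\|^2\|y_n-v_n\|^2$, induction gives $\Gamma_n\ge\min\{\Gamma_1,\delta/\|A\|^2\}$, with $\delta/0=\infty$. By (7), we can take $\delta_n=\bar\delta\,\Gamma_n/\Gamma_{n+1}$. $\square$

**Convention.** From now on $H_1$ carries the inner product $\langle\cdot,\cdot\rangle_B$. We drop the subscript and write $\nabla U$ for the gradient in this inner product. This does not change $M_n$. Only the numerator in (7) still refers to the original norm.

Put
$$a_n=v_n-y_n,\qquad b_n=\gamma(y_n)\nabla U(y_n),\qquad r_n=a_n+b_n.$$

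**Lemma 6.** *For $x\in C$ and $z\in\Omega$,*
$$\langle a_n,y_n-x\rangle\ge\Gamma_n\big(U(y_n)-U(x)\big)-\delta_n\|a_n\|^2,\tag{8}$$
$$2\langle r_n,v_n-z\rangle\ge2\langle a_n,r_n\rangle+T\|b_n\|^2-2\delta_n\|a_n\|^2+2\Gamma_nU(y_n).\tag{9}$$

**Proof.** Lemma 1 gives $\langle a_n,y_n-x\rangle\ge\Gamma_n\langle\nabla U(v_n),y_n-x\rangle$. By convexity,
$$
\begin{aligned}
\langle\nabla U(v_n),y_n-x\rangle&=\langle\nabla U(v_n),v_n-x\rangle+\langle\nabla U(y_n),y_n-v_n\rangle-M_n\\
&\ge U(y_n)-U(x)-M_n.
\end{aligned}
$$
Now (8) follows from Lemma 5. For (9), write $v_n-z=a_n+(y_n-z)$. Then apply (8) with $x=z$ to $a_n$, and Lemma 2 to $b_n$. $\square$

**Theorem 1.** *Assume (P₁)–(P₄) and one of the following:*

(a) *$t\rho<4$;*

(b) *$t\rho=4$, and the sequences $u_n,q_n,\alpha_n$ are constant.*

*Let $0<\delta<\delta_*\,\kappa_{\min}(B)$. Then the sequences $\{j_n\}$ and $\{y_n\}$ of Algorithm 1 converge weakly to the same point of $\Omega$. Moreover, $\sum_nU(y_n)<\infty$, so $\min_{k\le n}U(y_k)=o(1/n)$.*

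**Proof.** Fix $z\in\Omega$. All estimates below are for large $n$. By (1),
$$j_{n+1}-j_n=h_n(j_n-j_{n-1})-\alpha_nr_n,\qquad h_n=(1-\alpha_n)q_n+\alpha_nu_n\to h.\tag{10}$$
Let $\tau_n=\sum_{k\ge n}h_nh_{n+1}\cdots h_k$. Then $\tau_n=h_n(1+\tau_{n+1})$ and $\tau_n\to\tau$. Define
$$z_n=j_n+\tau_n(j_n-j_{n-1}),\qquad m_n=\frac{j_{n-1}-j_n}\lambda,\qquad e_n=r_n-m_n.$$
From (10) and the definition of $v_n$,
$$z_{n+1}=z_n-\lambda_nr_n,\qquad v_n=z_n+\mu_nm_n,\qquad m_{n+1}=h_nm_n+\frac{\alpha_n}\lambda r_n,\tag{11}$$
where $\lambda_n=(1+\tau_{n+1})\alpha_n\to\lambda$, $\mu_n=\lambda(\tau_n-u_n)\to\mu$ and $\alpha_n/\lambda\to1-h$.

Set
$$D_n=\begin{cases}\|a_n\|^2+\|b_n\|^2+\|m_n\|^2+U(y_n)&\text{in case (a)},\\ \|a_n\|^2+U(y_n)&\text{in case (b)}.\end{cases}$$
The symbol $R_n$ denotes any term with $|R_n|\le o(1)(D_n+D_{n-1})$. We will replace convergent coefficients by their limits, and each replacement costs a term $R_n$. In case (a), this is because the coefficients multiply $U(y_n)$, $U(y_{n-1})$, or inner products of the vectors $a_k,b_k,m_k$ with $k\in\{n-1,n\}$. In case (b), only $\Gamma_n$ and $\delta_n$ vary, and they multiply only $U(y_n)$, $U(y_{n-1})$ and $\|a_n\|^2$.

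*Step 1: A first energy.* Let $\varepsilon=0$ in case (b). In case (a), let $\varepsilon>0$ be a small number to be fixed below. Put
$$\Phi_n=\frac1\lambda\|z_n-z\|^2+\frac{|\mu|+\varepsilon}{1-h}\|m_n\|^2.$$
By (11),
$$
\begin{aligned}
\|z_{n+1}-z\|^2-\|z_n-z\|^2&=\lambda_n\big[-2\langle r_n,v_n-z\rangle+2\mu_n\langle r_n,m_n\rangle+\lambda_n\|r_n\|^2\big],\\
\|m_{n+1}\|^2-\|m_n\|^2&=(1-h)\big[\|r_n\|^2-\|m_n\|^2-h\|e_n\|^2\big]+R_n.
\end{aligned}
$$
We first insert (9) and then pass to the limiting coefficients. This gives
$$\Phi_{n+1}-\Phi_n\le W_n-2\langle a_n,r_n\rangle-T\|b_n\|^2+2\bar\delta\|a_n\|^2+X_n+R_n,\tag{12}$$
where
$$
\begin{aligned}
W_n&=\lambda\|r_n\|^2+2\mu\langle r_n,m_n\rangle+|\mu|\big(\|r_n\|^2-\|m_n\|^2-h\|e_n\|^2\big),\\
X_n&=\varepsilon\big(\|r_n\|^2-\|m_n\|^2\big)-2\Gamma U(y_n).
\end{aligned}
$$
Completing squares, we find
$$W_n=\begin{cases}\rho\|r_n\|^2-S\|e_n\|^2,&\mu\ge0,\\[1mm] \dfrac{\alpha(1+2u)}{1+h}\|r_n\|^2-|S|\,\Big\|m_n+\dfrac{1-h}{1+h}r_n\Big\|^2,&\mu<0.\end{cases}\tag{13}$$

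In the next two steps we find $\Psi_n\ge\Phi_n$, $Y_n\ge0$ and $c>0$ such that
$$\Psi_{n+1}-\Psi_n\le-cD_n-Y_n+R_n.\tag{14}$$

*Step 2: The range $\rho\le1$.* Here (a) holds. If $\mu<0$, then $\alpha u\le h<u/(1+u)$. This yields $\alpha(1+u)<1$, and hence $\alpha(1+2u)<1+h$. So (13) gives $W_n\le\|r_n\|^2$ for either sign of $\mu$. We also have
$$\|r_n\|^2=\|b_n\|^2+2\langle a_n,r_n\rangle-\|a_n\|^2.\tag{15}$$
Therefore (12) becomes
$$\Phi_{n+1}-\Phi_n\le-(1-2\bar\delta)\|a_n\|^2-(T-1)\|b_n\|^2+X_n+R_n.$$
Since $\bar\delta<1/2$ and $T>1$, a small $\varepsilon$ gives (14) with $\Psi_n=\Phi_n$ and $Y_n=0$.

*Step 3: The range $\rho>1$.* Now $\mu>0$, and (12), (13) and (15) give
$$\Phi_{n+1}-\Phi_n\le2K\langle a_n,r_n\rangle-(\rho-2\bar\delta)\|a_n\|^2-(T-\rho)\|b_n\|^2-S\|e_n\|^2+X_n+R_n.\tag{16}$$
To control the first term, we test the projection against the previous point $y_{n-1}\in C$. We have
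$$y_{n-1}-y_n=\lambda\big[(1+u_n)m_n-u_{n-1}m_{n-1}\big]+a_n-a_{n-1}.$$
With limiting coefficients, $m_n-m_{n-1}=(1-h)e_{n-1}$, so the bracket equals $r_n-e_n+\nu e_{n-1}$. Thus (8) with $x=y_{n-1}$ yields
$$
\begin{aligned}
\langle a_n,r_n\rangle\le{}&\langle a_n,e_n-\nu e_{n-1}\rangle-\frac1\lambda\langle a_n,a_n-a_{n-1}\rangle\\
&+\frac1\lambda\big[\bar\delta\|a_n\|^2+\Gamma U(y_{n-1})-\Gamma U(y_n)\big]+R_n.
\end{aligned}\tag{17}
$$

Choose $\theta\in[0,K]$ with $\bar\delta<\Delta(\theta)$, taking $\theta=K$ in case (b). Put
$$\tilde e_n=e_n-\frac\theta Sa_n,\qquad Y_n=S\Big\|\tilde e_{n-1}+\frac{\theta\nu}Sa_n\Big\|^2,\qquad\psi=\frac\theta\lambda-\frac{\theta^2\nu}S.$$
By (6), $\theta\lambda\nu\le Kh\le S$, so $\psi\ge0$. Expanding the squares verifies the identity
$$
\begin{aligned}
2\theta\langle a_n,e_n-\nu e_{n-1}\rangle-S\|e_n\|^2={}&\frac{\theta^2}S\big[(1-\nu)^2\|a_n\|^2+2\nu\langle a_n,a_n-a_{n-1}\rangle\big]\\
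&+S\|\tilde e_{n-1}\|^2-S\|\tilde e_n\|^2-Y_n.
\end{aligned}\tag{18}
$$

In (16), write
$$2K\langle a_n,r_n\rangle=2\theta\langle a_n,r_n\rangle+2(K-\theta)\big(\|a_n\|^2+\langle a_n,b_n\rangle\big),$$
and apply (17) and then (18) to the first part. The terms containing $a_n-a_{n-1}$ add up to
$$-2\psi\langle a_n,a_n-a_{n-1}\rangle\le\psi\big(\|a_{n-1}\|^2-\|a_n\|^2\big).$$
Hence the energy
$$\Psi_n=\Phi_n+S\|\tilde e_{n-1}\|^2+\psi\|a_{n-1}\|^2+\frac{2\theta\Gamma}\lambda U(y_{n-1})$$
satisfies
$$\Psi_{n+1}-\Psi_n\le-J\|a_n\|^2+2(K-\theta)\langle a_n,b_n\rangle-(T-\rho)\|b_n\|^2+X_n-Y_n+R_n,\tag{19}$$
where
$$J=\rho-2(K-\theta)-\frac{\theta^2(1-\nu)^2}S-2\bar\delta\Big(1+\frac\theta\lambda\Big).$$

In case (a), the inequality $\bar\delta<\Delta(\theta)$ says that $J>(K-\theta)^2/(T-\rho)$. The first three terms on the right of (19) then form a negative definite quadratic form in $(a_n,b_n)$, and a small $\varepsilon$ gives (14). In case (b), these terms reduce to $-J\|a_n\|^2$ with $J>0$, and $X_n=-2\Gamma U(y_n)$. So (14) holds again.

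*Step 4: Convergence.* Eventually $|R_n|\le\frac c4(D_n+D_{n-1})$. Then (14) gives
$$\Psi_{n+1}+\frac c4D_n\le\Psi_n+\frac c4D_{n-1}-\frac c2D_n-Y_n.$$
Hence $\sum_n(D_n+Y_n)<\infty$ and $\Psi_n$ converges. In particular, $a_n\to0$ and $\sum_nU(y_n)<\infty$.

We claim that $m_n\to0$ and $e_n\to0$. In case (a), this follows from $D_n\to0$. In case (b), $Y_n\to0$ and $a_n\to0$ give $e_n\to0$, so
$$j_{n+1}-2j_n+j_{n-1}=-\alpha e_n\to0.$$
Since $\Phi_n$ is bounded and $\mu>0$, the sequences $z_n$, $m_n$ and $j_n$ are bounded. Lemma 4 now gives $m_n\to0$.

It follows that $\Psi_n-\|z_n-z\|^2/\lambda\to0$, $z_n-j_n\to0$ and $y_n-j_n\to0$. Thus $\|j_n-z\|$ converges for every $z\in\Omega$. Any weak sequential cluster point of $\{j_n\}$ is also one of $\{y_n\}\subset C$. It therefore lies in $C$, and $U$ vanishes there by weak lower semicontinuity. Lemma 3 completes the proof. $\square$

**Remark 2.** Theorem 1 contains Theorem 1 of [8]. Under (2), the sequences $q_n$, $\alpha_n$ and $h_n$ converge, with $\alpha>0$. Hence $u_n$ converges too, and (P₃) holds. Furthermore,
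$$
\begin{aligned}
\frac{(1-h)^2(1-\rho)}{\alpha(1-\alpha)}&=\frac{(1-q)^2}\alpha-q(1+q)-\frac{\alpha u(1+u)}{1-\alpha}\\
&\ge dq^2-(3+2d)q+1+d-\frac2d>0,
\end{aligned}
$$
because the bound on $\bar q$ in (2) is the smaller root of this quadratic. So $\rho<1$ and $\delta_*=1/2$.

For iteration (3), the same argument needs no auxiliary constant.

**Theorem 2.** *Assume (P₁) and (P₂). Let $0<u<1$ and*
$$0<t\le\frac{4(1-u)^2}{1-u+2u^2}.\tag{20}$$
*Then every sequence generated by (3) converges weakly to a point of $\Omega$.*

**Proof.** Use the constants above with $\alpha=1$ and $h=u$. Then $\rho>1$ and $0<S=uK<\rho$, and (20) says that $\rho\le T$. This time, put
$$b_n=\gamma(v_n)\nabla U(v_n),\qquad r_n=v_n-j_{n+1},\qquad a_n=r_n-b_n.$$
Then (10) and (11) hold with constant coefficients.

By Lemma 1, $\langle a_n,j_{n+1}-x\rangle\ge0$ for $x\in C$. Taking $x=z\in\Omega$ and using Lemma 2, we get
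$$2\langle r_n,v_n-z\rangle\ge2\langle a_n,r_n\rangle+T\|b_n\|^2.$$
So (16) holds with $\varepsilon=\bar\delta=0$ and $X_n=R_n=0$. For $n\ge2$ we may also take $x=j_n$, which gives $\langle a_n,m_{n+1}\rangle\le0$. Since $m_{n+1}=r_n-ue_n$, this means $\langle a_n,r_n\rangle\le u\langle a_n,e_n\rangle$. Therefore
$$\Phi_{n+1}-\Phi_n\le-(\rho-S)\|a_n\|^2-S\|e_n-a_n\|^2.$$

Hence $\Phi_n$ converges, $a_n\to0$ and $e_n\to0$. As in Step 4, Lemma 4 gives $m_n\to0$, and $\|j_n-z\|$ converges. Also $b_n=e_n+m_n-a_n\to0$. By Lemma 2, $U$ vanishes wherever $\nabla U$ does, so
$$tU(v_n)=\|b_n\|\,\|\nabla U(v_n)\|\to0.$$
Since $v_n-j_n\to0$ and $j_n\in C$ for $n\ge2$, Lemma 3 applies. $\square$

## 4. A Divergent Example

We now show that the condition $t\rho\le4$ is necessary.

**Theorem 3.** *Let $H_1$ be infinite-dimensional. Assume (P₂)–(P₄), with constant $u_n,q_n,\alpha_n$ and $t\rho>4$. For any $\delta>0$ and $\Gamma_1>0$, there are an SFP with $C=H_1$ and starting points $j_0,j_1$ such that:*

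(i) *$\Omega$ has nonempty interior;*

(ii) *in Algorithm 1, $y_n\ne v_n$ for all $n$, and $U(y_n)\to0$ geometrically;*

(iii) *$\|j_n\|\to\infty$ geometrically.*

*Likewise, if $0<u<1$, $0<t<4$ and (20) fails, there are an SFP and starting points for which (i) and (iii) hold for iteration (3).*

**Proof.** We first prescribe the iterates and then build a set $Q$ that produces them. Put $\eta=t\lambda/2$, and fix $\beta>0$ with $t\rho/4-\eta\beta>1$.

*Step 1: The trajectory.* The space $H_1$ contains an isometric copy of $L^2(\mathbb R)$. The functions $V(x)=(2/\pi)^{1/4}e^{-(\,\cdot\,-x)^2}$ therefore give a $C^1$ curve in $H_1$ with
$$\langle V(x),V(x')\rangle=e^{-(x-x')^2/2},\qquad\|V'(x)\|=1.$$
For $0<\epsilon\le1$ and $n\in\mathbb Z$, define $v_n=e^{\beta\epsilon^2n}V(\epsilon n)$. Then
$$G_{k,n}:=\langle v_k,v_n\rangle=\exp\Big(\epsilon^2\big[\beta(k+n)-\tfrac12(n-k)^2\big]\Big).$$
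Let $w_i=u^i/(1+u)^{i+1}$ for $i\ge0$, with $0^0=1$. These weights satisfy $\sum_iw_i=1$ and $\sum_iiw_i=u$. Put
$$j_n=\sum_{i\ge0}w_iv_{n-i},\qquad p_n=-\frac{v_{n+1}-(1+h)v_n+hv_{n-1}}\alpha,\qquad r_n=\sum_{i\ge0}w_ip_{n-i}.$$
The series converge absolutely, and
$$v_n=j_n+u(j_n-j_{n-1}),\qquad j_{n+1}=j_n+h(j_n-j_{n-1})-\alpha r_n.\tag{21}$$
Shifting all indices by $k$ multiplies every inner product by $e^{2\beta\epsilon^2k}$. In particular,
$$\|j_n\|=e^{\beta\epsilon^2n}\|j_0\|,\qquad\|r_n\|=e^{\beta\epsilon^2n}\|r_0\|.\tag{22}$$
Here $j_0\ne0$, since $\langle j_0,v_0\rangle>0$.

*Step 2: Estimates for small $\epsilon$.* For $k\le0$, the vectors $(v_{k+1}-v_k)/\epsilon$ are bounded uniformly in $k$ and $\epsilon$. Each tends to $V'(0)$ as $\epsilon\to0$. Hence $\|r_0\|/\epsilon\to1/\lambda$. For small $\epsilon$ we can thus define
$$c_m=\frac t2\,\frac{\langle r_0,v_m\rangle}{\|r_0\|^2}=\frac t2\,\frac{\langle r_k,v_{k+m}\rangle}{\|r_k\|^2},\qquad k,m\in\mathbb Z.$$
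Let $\tau'=\tau+\frac12$. Using $e^x\ge1+x$, we obtain
$$
\begin{aligned}
\langle p_{-i},v_m\rangle&=-\frac{G_{-i,m}}\alpha\Big[e^{\epsilon^2(\beta+m+i-1/2)}-(1+h)+he^{-\epsilon^2(\beta+m+i+1/2)}\Big]\\
&\le\frac{\epsilon^2}\lambda\,G_{-i,m}\,(\tau'-\beta-m-i).
\end{aligned}\tag{23}
$$

Fix $m$. The equality in (23) shows that $\epsilon^{-2}\langle p_{-i},v_m\rangle\to(\tau'-\beta-m-i)/\lambda$. For $k\le1$, the exponents in $G_{k,m}$ are at most $\beta(|m|+1)$. So the mean value theorem bounds $\epsilon^{-2}|\langle p_{-i},v_m\rangle|$ by a constant times $1+i$, uniformly in $\epsilon$. Dominated convergence and the identity $\lambda(\tau'-u)=\rho/2$ now give
$$c_m\to\frac{t\rho}4-\eta(\beta+m)\qquad(\epsilon\to0).\tag{24}$$
For $m\le0$ we have $G_{-i,m}\le1$. So, as soon as $\epsilon^2\le2\lambda^2\|r_0\|^2$, the inequality in (23) gives
$$c_m\le0\quad(m\ge\tau'),\qquad c_m\le2\eta(\tau'+|m|)\quad(m\le0).\tag{25}$$

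We claim that $\epsilon$ and $\sigma\in(0,\frac12]$ can be chosen so that
$$c_0\ge1+\sigma,\qquad 1+c_m-c_0\le(1-\sigma)e^{-\eta m}-\sigma\quad\text{for all }m\ne0.\tag{26}$$
Take an integer $N\ge\tau'$ such that $2\eta(\tau'+m)+1\le\frac12e^{\eta m}$ for all $m\ge N$. By (24), $c_0$ tends to a limit greater than $1$, and
$$1+c_m-c_0\to1-\eta m<e^{-\eta m}\qquad(m\ne0).$$
Thus small $\epsilon$ and $\sigma$ give the first inequality in (26), and the second for $0<|m|<N$. For $|m|\ge N$, the second follows from the first and (25). We now fix such $\epsilon$ and $\sigma$.

*Step 3: The problem.* Let $\Gamma_n=\Gamma_1\phi_1\cdots\phi_{n-1}$, which is a bounded sequence. For small $\omega>0$ and $k\ge1$, put
$$\omega_k=\omega e^{-\eta k},\qquad g_k=\frac{t\omega_k}{2}\frac{r_k}{\|r_k\|^2},\qquad L_k=\frac{\|g_k\|^2}{1+\|g_k\|^2},$$
$$\chi_k=\Big[\Gamma_kL_k+\frac t2(1-\Gamma_kL_k)\Big]^{-1},\qquad f_k(x)=\langle g_k,\,x-v_k+\chi_kr_k\rangle.$$
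Since $\|r_k\|\ge\|r_0\|$, the following hold as $\omega\to0$, uniformly in $k$:
$$L_k=O(\omega^2),\qquad L_k\|r_k\|=O(\omega^2),\qquad\frac t2\chi_k=1+O(\omega^2).\tag{27}$$
Define
$$H_2=H_1\times\mathbb R,\qquad Ax=(x,0),\qquad C=H_1,$$
$$Q=\bigcap_{k\ge1}Q_k,\qquad Q_k=\{(x,\zeta):f_k(x)\le\zeta\}.$$
The set $Q$ is closed and convex. By (26) and (27),
$$f_k(x)\le\omega_k\Big[-\sigma+O(\omega^2)+\frac{t\|x\|}{2\|r_0\|}\Big].$$
So for small $\omega$, the set $\Omega$ contains a ball about $0$. This proves (i).

*Step 4: The function $U$ near the trajectory.* Let $n\ge1$ and $x=v_n-\xi r_n$, where $0\le\xi\le\Gamma_nL_n\chi_n$. Then
$$f_n(x)=\frac t2\,\omega_n(\chi_n-\xi)=\omega_n\big(1+O(\omega^2)\big)>0.$$
The projection of $Ax$ onto the half-space $Q_n$ is the point
$$(x',\zeta')=\big(x-L_n(\chi_n-\xi)r_n,\ (1-L_n)f_n(x)\big).$$
By (27), $\|x'-v_n\|=O(\omega^2)$ and $\zeta'=\omega_n(1+O(\omega^2))$, uniformly in $n$ and $\xi$. For $k\ne n$, (26) therefore gives
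$$f_k(x')=\omega_k\big[1+c_{n-k}-c_0+O(\omega^2)\big]\le(1-\sigma)\omega_n\le\zeta',$$
provided $\omega$ is small. The required smallness does not depend on $n$, $k$ or $\xi$. Thus $(x',\zeta')\in Q\subset Q_n$, and so $(x',\zeta')=P_QAx$. It follows that
$$U(x)=\frac12L_n(\chi_n-\xi)^2\|r_n\|^2,\qquad\nabla U(x)=L_n(\chi_n-\xi)r_n.\tag{28}$$

*Step 5: The algorithm follows the trajectory.* Start from the points $j_0,j_1$ of Step 1. Suppose the algorithm has produced the prescribed $j_{n-1}$, $j_n$ and $\Gamma_n$. By (21), its first inertial point is $v_n$. By (28),
$$y_n=v_n-\Gamma_nL_n\chi_nr_n\ne v_n,\qquad\gamma(y_n)\nabla U(y_n)=\frac t2(1-\Gamma_nL_n)\chi_nr_n.$$
By the choice of $\chi_n$, the two displacements add up to $r_n$. Comparing (10) with (21), we see that the next iterate is the prescribed $j_{n+1}$.

Formula (28) also gives $M_n=L_n\|y_n-v_n\|^2$. Hence the first entry of the minimum in (7) is at least $\delta/(\|B\|L_n)$, where $\|B\|$ is the operator norm in the original inner product. For small $\omega$ this exceeds $\sup_k\Gamma_k$. So (7) returns the prescribed value $\Gamma_{n+1}=\phi_n\Gamma_n$, which closes the induction.

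Now (iii) follows from (22), and (ii) follows from $U(y_n)\le\frac12f_n(y_n)^2=O(e^{-2\eta n})$.

For iteration (3), repeat the construction with $\alpha=1$ and $\Gamma_n=0$. Then $\chi_n=2/t$, and (28) gives $\gamma(v_n)\nabla U(v_n)=r_n$. By (21), $j_{n+1}=v_n-r_n$, as required. $\square$

Proposition 1 and Theorems 1–3 together answer the question of the introduction.

**Corollary 1.** *Let $H_1$ be infinite-dimensional, and assume (P₂)–(P₄) with constant $u_n,q_n,\alpha_n$. Fix $\Gamma_1>0$.*

(i) *There is a $\delta>0$ for which Algorithm 1 converges weakly to a solution of every consistent SFP in $H_1$, from all starting points, if and only if $t\rho\le4$.*

(ii) *For $0<u<1$, iteration (3) converges weakly to a solution of every consistent SFP in $H_1$, from all starting points, if and only if (20) holds.*

**Remark 3.** The choice $\theta=0$ in Step 3 of the proof of Theorem 1 discards (17). For $1<\rho<T$, the inequality $\Delta(0)>0$ is equivalent to $\rho<2-t/4$, which for $\alpha=1$ is the known condition (4). The gain from $2-t/4$ to $4/t$ thus comes from comparing consecutive projections. Table 1 shows its size for $\alpha=1$, a value that (2) excludes.

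**Table 1.** Admissible inertia for $\alpha=1$. The last column concerns Algorithm 1 only, at the largest admissible $u$.

| $t$ | Range given by (4) | Exact range | Sufficient condition on $\bar\delta=\delta/\kappa_{\min}(B)$ |
|---|---|---|---|
| $2$ | $u<\sqrt5-2\approx0.236$ | $u\le1/3$ | $\bar\delta<1/18$ |
| $1$ | $u<\sqrt{28}-5\approx0.292$ | $u\le1/2$ | $\bar\delta<1/8$ |
| $2/11$ | $u<\sqrt{1045}-32\approx0.326$ | $u\le3/4$ | $\bar\delta<9/32$ |

## 5. Conclusions

For constant parameters satisfying (P₃) and (P₄), and for sufficiently small $\delta$, the inequality $t\rho\le4$ is exactly the condition under which the algorithm of Zhang and Ma converges weakly on all consistent split feasibility problems in Hilbert spaces. Below the threshold, the parameters need only converge. With $\alpha=1$, the same threshold is exact for the inertial self-adaptive CQ iteration (3).

Two questions remain open. We do not claim that the bound $\delta_*$ is the best possible. Also, the divergent example is infinite-dimensional, so the admissible range may be larger in a fixed finite dimension.
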